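# The Growth Rate of Coordination in Learning to Play Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two agents repeatedly play a two-by-two game. Each knows only her own payoffs and follows an automaton with $c$ states. Sadzik [14] showed that, among the pairs of automata that reach an $\varepsilon$-approximate Nash equilibrium in every game, $\exp(\Omega(\varepsilon^{-1}\log(1/\varepsilon)))$ are mutually incompatible. We show that the largest such number is $\exp(c^{2-o(1)})$ once $c$ exceeds the least feasible complexity by a suitable vanishing fraction, and that it is always $\exp(o(c^2))$. The least feasible complexity has order $\varepsilon^{-1}\sqrt{\log(1/\varepsilon)}$, so just above it the number is $\exp(\varepsilon^{-2+o(1)})$. The incompatibility holds against arbitrary opponents and at every nontrivial approximation level. At exactly the least complexity we obtain a smaller improvement, which squares Sadzik's bound.

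## 1 Introduction

Two agents meet in the same normal form game period after period. Both see every action taken, and neither sees the other's payoffs. Suitably matched learning rules bring them to an approximate Nash equilibrium whatever the payoffs are. Rules that were designed separately need not do so. We ask how much the agents must agree on before play begins.

Sadzik [14] posed this question for rules implemented by finite automata. Call several convergent pairs of automata *incompatible* if no single partner works with two of the automata on the same side, even when the permitted error is doubled. His main theorem says that if some pair with $c$ states converges to supported $\varepsilon$-Nash equilibrium in all two-by-two games, then there are at least
$$\left(\left\lfloor \tfrac1{6\varepsilon}-3\right\rfloor!\right)^2$$
incompatible convergent pairs with $c$ states. His Theorem 3 gives $(1/\varepsilon)^{\Omega(c/\log c)}$ pairs for larger $c$. The logarithm of such a number measures the bits of prior agreement required, and in both results it is $O(c)$. His upper bound, obtained by compactness, comes with no stated rate. We know of no later improvement of these bounds.

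Our main result is that the number of bits is nearly quadratic in $c$. Write $M(\varepsilon,c)$ for the largest number of incompatible pairs and $c(\varepsilon)$ for the least complexity that permits convergence. We prove
$$c^2e^{-O(\sqrt{\log c})}\ \le\ \log M(\varepsilon,c)\ \le\ o(c^2),$$
uniformly in $\varepsilon$. The upper bound needs no condition on $c$. The lower bound needs $c-c(\varepsilon)$ to be at least a constant multiple of $c/\sqrt{\log c}$. We also find the order of $c(\varepsilon)$. It follows that a vanishing share of extra states raises Sadzik's $\varepsilon^{-1}\log(1/\varepsilon)$ bits to $\varepsilon^{-2+o(1)}$, and that the exponent $2$ is exact.

The incompatibility is also stronger. It occurs in one fixed game with strictly dominant actions. An agent who faces a uniformly drawn member of our family of $M$ automata reaches equilibrium with probability at most about $1/M$. This is so even if she knows the game, has unlimited memory, and accepts any approximation level up to $1$.

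We do not prove the nearly quadratic bound at $c=c(\varepsilon)$ itself. There we refine Sadzik's argument and square his bound.

One line of earlier work asks whether uncoupled learning can converge at all. Hart and Mas-Colell [7], [8] give negative and positive answers, and Foster and Young [5] obtain convergence most of the time by hypothesis testing. Babichenko [1] studies the least number of states with which uncoupled automata reach pure equilibria. These papers design the players' rules together.

Another line concerns an unknown partner. Nachbar [11] shows that sufficiently rich and symmetric beliefs cannot be both learnable and consistent with optimization. Loftin and Oliehoek [10] show that no algorithm cooperates with all adaptive partners, and Schipper [15] shows that convergent uncoupled rules invite strategic teaching. Goldreich, Juba and Sudan [6] use partners protected by passwords to limit universal communication. These papers do not count the incompatible rules of a given size.

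Our lower bound also uses a password. Opening exchanges between automata, with mistakes punished forever, are familiar from Neyman [12]. The difficulty here is to make two automata with $c$ states verify every bit of a password of length nearly $c^2$. We use Behrend's sets [2] as an equality test, in the spirit of Chandra, Furst and Lipton [3]. We combine them with random checks and restarts, as in the space-bounded proof systems of Condon and Lipton [4]. The upper bound adapts the induced matching argument of Ruzsa and Szemerédi [13]. The absorbing sets and the relabeling of payoffs in Lemma 3 come from [14].

Section 2 sets out the model. Section 3 states the results for almost sure convergence, and Section 4 treats convergence part of the time. Section 5 contains the proofs.

## 2 Framework

We use the model of [14]. The set $\mathcal G^2$ consists of the games $g=(g_1,g_2)$ with $g_i:\{1,2\}^2\to[0,1]$. A mixed action is identified with its probability of action 1. Logarithms are natural unless a base is shown.

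Player $i$'s *advantage function* $D_i(y)$ is her payoff from action 1 minus her payoff from action 2 when the opponent plays $y$. The advantage functions are exactly the affine maps from $[0,1]$ to $[-1,1]$, so they are 2-Lipschitz. A profile $(x_1,x_2)$ is a *supported $\varepsilon$-Nash equilibrium* if, for $i=1,2$,
$$x_i>0\ \Rightarrow\ D_i(x_{3-i})>-\varepsilon,\qquad x_i<1\ \Rightarrow\ D_i(x_{3-i})<\varepsilon.\tag{1}$$

**Example 1** Let $g^*$ be the game in which each player receives 1 from action 1 and 0 from action 2. For every $0<\varepsilon\le1$, its only supported $\varepsilon$-Nash equilibrium has both players taking action 1.

**Definition 1** An *uncoupled learning strategy* $L_i=\{\Omega_i,s_i,\phi_i,\pi_i\}$ has a finite state space $\Omega_i$, a starting state $s_i(g_i)$ for each own payoff function, a transition function $\phi_i:\Omega_i\times\{1,2\}^2\to\Delta(\Omega_i)$, and a play function $\pi_i:\Omega_i\to[0,1]$. Its *complexity* is $|\Omega_i|$.

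In state $\omega$ the player uses $\pi_i(\omega)$. After seeing the action profile $\sigma$, she draws her next state from $\phi_i(\omega,\sigma)$. The players randomize independently. All learning strategies below are uncoupled. Since unused states can be added, we do not distinguish complexity $c$ from complexity at most $c$.

**Definition 2** A pair $(L_1,L_2)$ is *$\varepsilon$-convergent* if, in every $g\in\mathcal G^2$, the profile of mixed actions converges almost surely and its limit is a supported $\varepsilon$-Nash equilibrium of $g$. The least $c$ for which two strategies of complexity $c$ form such a pair is $c(\varepsilon)$.

**Definition 3** $M(\varepsilon,c)$ is the largest $M$ for which there are pairs $(L_1^m,L_2^m)$, $m\le M$, of learning strategies of complexity $c$ such that

i) every pair is $\varepsilon$-convergent;

ii) every learning strategy $L_2$, of any complexity, is $2\varepsilon$-convergent with at most one $L_1^m$, and likewise with the players exchanged.

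Thus $M(\varepsilon,c)$ is the best possible number of pairs in Theorem 1 of [14].

A pair of learning strategies defines a Markov chain on $\Omega_1\times\Omega_2$. Its *graph* has an arc for each transition of positive probability. The graph depends only on the supports of the play and transition functions. The game determines only the starting vertex.

**Lemma 1** *A pair is $\varepsilon$-convergent if and only if, for every $g$, play on each recurrent class reachable from the starting vertex is constant and is a supported $\varepsilon$-Nash equilibrium of $g$.*

## 3 Strong Convergence

### 3.1 Coordination and Complexity

A *behavior strategy* assigns a mixed action to every finite history of actions. In a fixed game this covers every opponent, including those with infinite memory and knowledge of both payoff functions.

**Theorem 1** *There are absolute constants $C$ and $r_0$ with the following property. Fix $0<\varepsilon<1/3$ and $0<\eta<1$, and suppose that some pair of complexity $c$ is $\varepsilon$-convergent. For every integer $r\ge r_0$ there are*
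$$M\ \ge\ \exp\!\left(r^2e^{-C\sqrt{\log r}}\right)$$
*pairs $(L_1^m,L_2^m)$ of complexity at most $c+2/\varepsilon+r$ such that*

*i) every pair is $\varepsilon$-convergent;*

*ii) in the game $g^*$, for each $i$ and every behavior strategy $\tau$ of the other player,*
$$\sum_{m=1}^M\operatorname{Prob}_{L_i^m,\tau}\big(\text{player } i \text{ takes action 2 only finitely often}\big)\le1+\eta .$$

Convergence to the equilibrium of $g^*$ forces a finite automaton to abandon action 2. So no opponent converges with two of the $L_i^m$ at any approximation level up to 1, and in particular at level $2\varepsilon$.

The exponent 2 cannot be raised, and the factor $e^{-C\sqrt{\log r}}$ cannot be replaced by a constant.

**Theorem 2** *For every $\gamma>0$ there is $c_0$ such that the following holds for all $c\ge c_0$ and $0<\varepsilon<1/3$. There is a list of at most $\exp(\gamma c^2)$ learning strategies for player 2, each of complexity $c$, such that whenever a pair $(L_1,L_2)$ of complexity $c$ is $\varepsilon$-convergent, $L_1$ is $2\varepsilon$-convergent with a member of the list. Hence $M(\varepsilon,c)\le\exp(\gamma c^2)$.*

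**Corollary 1** *There are an absolute constant $C'$ and a function $\gamma(c)\to0$ such that, for all sufficiently large $c$ and all $0<\varepsilon<1/3$ with $c-c(\varepsilon)\ge C'c/\sqrt{\log c}$,*
$$c^2e^{-C'\sqrt{\log c}}\ \le\ \log M(\varepsilon,c)\ \le\ \gamma(c)\,c^2 .$$

**Remark 1** Random transitions are essential. Suppose that the pairs in Definition 3 must have deterministic transitions, with mixed actions still allowed. Then the largest number of pairs is $\exp(\Theta(c\log c))$ whenever $c/c(\varepsilon)$ exceeds an absolute constant.

**Remark 2** The strategies in Theorem 1 converge very slowly, and we do not claim that they are Bayesian rational. They rely on a convention unrelated to payoffs, of the kind that [14] seeks to exclude by requiring minimal complexity. Corollary 1 shows that a vanishing share of spare states is enough to admit such conventions.

The idea behind Theorem 1 is that an automaton with $c$ states has about $c^2$ possible transitions, and each can carry a bit of a password. To read a bit, the automaton takes a random transition, and in doing so it forgets where it was. Behrend's sets let two automata check jointly that both took the transition that was due. If they did not, they start again. Bits are revealed simultaneously, so an outsider must guess each bit before seeing it.

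For Theorem 2, we show that a convergent partner can be reduced to $o(c^2)$ transitions. There are only $\exp(o(c^2))$ such patterns of transitions.

### 3.2 Minimally Complex Strategies

The constructions in [14] use $O(\varepsilon^{-1}\log(1/\varepsilon))$ states. The true order is smaller.

**Theorem 3** *For $0<\varepsilon<1/3$, $\ c(\varepsilon)=\Theta\big(\varepsilon^{-1}\sqrt{\log(1/\varepsilon)}\big)$.*

The term $2/\varepsilon$ in Theorem 1 is therefore a vanishing share of $c$. As $\varepsilon\to0$, Corollary 1 gives complexities $c=(1+o(1))\,c(\varepsilon)$ at which
$$\log M(\varepsilon,c)=\varepsilon^{-2+o(1)} .$$
With no spare states we have the following.

**Theorem 4** *For $0<\varepsilon\le1/12$ and every $c\ge c(\varepsilon)$,*
$$M(\varepsilon,c)\ \ge\ \left(\left\lfloor\tfrac1{6\varepsilon}-2\right\rfloor!\right)^4 .$$

We leave open whether $\log M(\varepsilon,c(\varepsilon))$ is $\varepsilon^{-2+o(1)}$.

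## 4 Convergence $1-\delta$ of the Time

Play converges *$1-\delta$ of the time* if, almost surely, the rounds in which a supported approximate equilibrium is played have lower density at least $1-\delta$. Sadzik [14, Remark 1] notes that his pairs stay incompatible if equilibrium is demanded only more than half of the time. For our pairs any fixed positive fraction is enough.

**Theorem 5** *Fix also $0<\lambda<1$. The pairs in Theorem 1 can be chosen, with the same $C$ and $r_0$, so that in $g^*$, for each $i$ and every behavior strategy $\tau$ of the other player,*
$$\sum_{m=1}^M\operatorname{Prob}_{L_i^m,\tau}\Big(\limsup_{t\to\infty}\tfrac1t\,\big|\{t'\le t: i\text{ takes action 1 in round }t'\}\big|>\lambda\Big)\le1+\eta .$$

So if $1-\delta>\lambda$, no opponent converges $1-\delta$ of the time with two members of the family, at any approximation level up to 1.

## 5 Appendix

**Proof.** (Lemma 1) A finite Markov chain almost surely enters a recurrent class and then visits each of its states infinitely often. Every reachable recurrent class is entered with positive probability. ■

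Fix $0<\varepsilon<1/3$. Let $\mathcal D$ be the compact set of affine functions with $D(1)\in[\varepsilon,1]$ and $D(0)\in[-1,-\varepsilon]$. For $D\in\mathcal D$, the set $I(D)=\{y:|D(y)|<\varepsilon\}$ is an open subinterval of $(0,1)$ of length at least $\varepsilon$. Let $N$ be the largest number of pairwise disjoint intervals of this form. The next lemma is a version of Lemma 2 of [14].

**Lemma 2** *i) $\max\{2,\ \frac1{4\varepsilon},\ \frac2{3\varepsilon}-3\}\le N\le\frac1\varepsilon$.*

*ii) There are $D^1,\dots,D^N\in\mathcal D$, with slopes at least 1, whose intervals $I_1,\dots,I_N$ are disjoint and ordered from left to right. There are points $p_n\in I_n$ such that every $I(D)$, $D\in\mathcal D$, contains some $p_n$.*

**Proof.** (Lemma 2) The upper bound follows from the lengths of the intervals. Put $\rho=\frac{1+\varepsilon}{1-\varepsilon}<2$ and $X=\log2/\log\rho>1$. For $0\le j<\lfloor X\rfloor$, the function
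$$D(y)=1-(1+\varepsilon)\rho^j(1-y)$$
belongs to $\mathcal D$, and its interval is given by $\rho^{-j-1}<1-y<\rho^{-j}$. These intervals are disjoint and lie in $(0,1/2)$. The functions $-D(1-y)$ give their mirror images. Hence $N\ge2\lfloor X\rfloor\ge\max\{2,X,2X-2\}$. Since $\log\rho\le2\varepsilon/(1-\varepsilon^2)$, we have $X\ge(1-\varepsilon^2)(\log2)/(2\varepsilon)$, and i) follows.

For ii), take $N$ functions with disjoint intervals and scale each up until $\max\{|D(0)|,|D(1)|\}=1$. This shrinks its interval and makes its slope at least 1.

For $0<\kappa<\varepsilon$ put $I^\kappa(D)=\{y:|D(y)|\le\varepsilon-\kappa\}$. For some $\kappa$, no $N+1$ of these closed intervals are pairwise disjoint. Otherwise, letting $\kappa\to0$ and using compactness of $\mathcal D$, we would obtain $N+1$ disjoint open intervals $I(D)$.

Fix such a $\kappa$. By compactness, there is a finite family of intervals $I^\kappa(D)$ such that every $I(D')$ contains one of them. In this family, select the least right endpoint, delete the intervals that contain it, and repeat. The intervals whose endpoints are selected are pairwise disjoint, so at most $N$ points are selected. These points meet every $I(D')$. Thus exactly one lies in each $I_n$. ■

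An advantage function $D$ is of *kind 1* if $D>-\varepsilon$ on $[0,1]$. It is of *kind 2* if it is not of kind 1 and $D<\varepsilon$ on $[0,1]$. Otherwise $D\in\mathcal D$ (*kind $+$*) or $-D\in\mathcal D$ (*kind $-$*). In the last two cases its *label* $n(D)$ is the least $n$ with $|D(p_n)|<\varepsilon$. The label of $\pm D^n$ is $n$.

The *representatives* are the $2N+2$ functions $1,-1,\pm D^1,\dots,\pm D^N$. For each player and each representative, fix a payoff function with that advantage function. Given a permutation $f$ of $\{1,\dots,N\}$, the *$f$-representative* of $D$ is $1$, $-1$, $D^{f(n(D))}$ or $-D^{f(n(D))}$, according as its kind is $1$, $2$, $+$ or $-$.

**Lemma 3** *Let $(L_1,L_2)$ be $\varepsilon$-convergent. For each $i$ there are disjoint nonempty sets $F_i^1,\dots,F_i^N\subseteq\Omega_i$ with the following properties.*

*i) $L_i$ never leaves $F_i^n$, whatever actions are taken, and $\pi_i(F_i^n)\subseteq I_n$.*

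*ii) In the game $(D^n,-D^m)$, every reachable recurrent class lies in $F_1^m\times F_2^n$.*

*iii) Given a permutation $f$, obtain $L_i^f$ from $L_i$ by starting each payoff function where $L_i$ starts its $f$-representative, and by playing $p_{f^{-1}(n)}$ on $F_i^n$. Then $(L_1^f,L_2^f)$ is $\varepsilon$-convergent.*

**Proof.** (Lemma 3) Consider a recurrent class reachable in a game between representatives. Every representative has absolute value at least $\varepsilon$ at 0 and at 1. By (1), if one player's action on the class is pure, so is the other's.

Otherwise call the class *mixed*. The representatives are then $\pm D^{n_1}$ and $\pm D^{n_2}$, and player $i$'s action lies in $I_{n_{3-i}}$. All four action profiles have positive probability throughout a mixed class. Its projection on $\Omega_i$ is therefore closed under $\phi_i$ for every profile.

Let $F_i^n$ be the union of the projections on $\Omega_i$ of the mixed classes on which $i$ plays in $I_n$. This gives i) and disjointness. The game $(D^n,-D^m)$ has no pure supported $\varepsilon$-Nash equilibrium. This gives ii) and nonemptiness.

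The change of play in iii) preserves supports, so it preserves the graph. On a reachable pure class, play is unchanged. There a player of kind 1 or 2 takes action 1 or 2, respectively, and a player of kind $\pm$ takes her strict best reply. So (1) holds for the true payoffs.

On a reachable mixed class, a player with true advantage function $D$ faces an opponent whose state is in the set with index $f(n(D))$. That opponent plays $p_{n(D)}$, so (1) holds again. Apply Lemma 1. ■

### 5.1 Theorems 1 and 5

We need the following form of Behrend's construction [2].

**Lemma 4** *For all sufficiently large $q=2^\ell$ there is a set $U\subseteq\mathbb Z_q$ with $|U|\ge qe^{-O(\sqrt{\log q})}$, whose elements have odd sum, such that for $u,u',u'',u'''\in U$,*
$$u+u'+u''=3u'''\quad\Longrightarrow\quad u=u'=u''=u'''.\tag{2}$$

**Proof.** (Lemma 4) Put $d=\lceil\sqrt{\log q}\,\rceil$ and $m=\lfloor q^{1/d}/3\rfloor$. For large $q$ we have $m\ge q^{1/d}/6$. Some sphere about the origin contains at least $m^d/(dm^2)\ge qe^{-O(\sqrt{\log q})}$ points of $\{0,\dots,m-1\}^d$. Read these points as integers in base $3m$.

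A sum of three of them involves no carries and is less than $(3m)^d\le q$. So the equation in (2) holds for the corresponding vectors. The average of three points on a sphere lies on the sphere only if they coincide, which proves (2).

Property (2) survives translation and deletion. Translate the set so that it has an odd element, and delete that element if the sum is even. ■

**Proof.** (Theorems 1 and 5) It suffices to prove Theorem 5, since its event contains the event in Theorem 1 ii).

Take $q=2^\ell$ and $U=\{u_1,\dots,u_k\}$ from Lemma 4. Read the indices modulo $k$, and put $T=qk$. A *position* is an element of $\mathbb Z_q\times U$. A *key* is a function $w$ from positions to $\{0,1\}$. We build one pair of strategies for each of the $M=2^T$ keys.

Put $\mu=\lambda/(2\ell+4)$, and choose $0<\theta<1$ so that
$$\frac{\theta}{1-\theta}\,q^T\le\frac\eta M.\tag{3}$$
The bits 1 and 0 are played as actions 1 and 2. An element of $\mathbb Z_q$ is played as $\ell$ bits.

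**Step 1. The test.** A test has a *leader* and a *follower*. It is a sequence of *attempts*, and each attempt is a sequence of *stages*. On entering a stage, each player makes a private random draw, which determines her position as described below. The stage then runs as follows.

* *Pause.* Each player takes action 1 with probability $\mu$ in every round, until both take it in the same round.
* *Message.* The follower sends $(z,z')\in\mathbb Z_q^2$ in $2\ell$ rounds, while the leader takes action 2.
* *Verdict.* In two rounds the leader sends one of *restart*, *reject*, *continue* and *accept*, while the follower takes action 2.
* *Comparison.* This round occurs only after *continue* or *accept*. Each player plays the value of $w$ at her position.

After *reject*, or a comparison in which the actions differ, both players enter a *failure state* and take action 2 forever. Otherwise, *restart* begins a new attempt, *continue* begins the next stage, and *accept* ends the test, which is then *passed*.

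The follower holds $x\in\mathbb Z_q$, with $x=0$ at the start of an attempt. On entering a stage she draws $u\in U$ uniformly. Her position is $(x,u)$. She sends $z=z'=x+u$, and this becomes her $x$ for the next stage.

At the start of each attempt, the leader privately chooses *audit mode* with probability $1-\theta$ and *count mode* with probability $\theta$.

In audit mode she holds $x\in\mathbb Z_q$, initially 0. On entering a stage she draws $z^*\in\mathbb Z_q$ uniformly. If $z^*-x\in U$, her position is $(x,z^*-x)$. Her verdict is

* *restart*, if $z\ne z^*$;
* *continue*, with new value $x=z^*$, if $z=z'=z^*$ and $z^*-x\in U$;
* *reject*, otherwise.

In count mode she holds $y\in\mathbb Z_q$, initially $-u_1$. On entering a stage she draws $u'\in U$ uniformly. Her position is $(y+u',u')$. If $z+u'-y$ is not of the form $3u_j$, her verdict is *restart*. Otherwise $j\in\{1,\dots,k\}$ is unique, because 3 is invertible modulo $q$. Her verdict is then

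* *accept*, if $j=k$ and $z'=0$;
* *continue*, with new value $y=z'-u_{j+1}$, otherwise.

**Step 2. A test needs $O(q\ell)$ states.** A player never stores her position. The random transition into a stage records only the value of $w$ there and the following data.

The follower stores $x+u$. The auditing leader stores $z^*$ and whether $z^*-x\in U$, and she compares $z$ and $z'$ with $z^*$ bit by bit.

The counting leader stores $u'-y$ and adds $z$ to it as the bits arrive. If the result is $3u_j$, she replaces it by $-u_{j+1}$ and records whether $j=k$. Otherwise she records that she will restart. She then adds $z'$ in the same way, recording whether all its bits are zero.

So a state consists of one element of $\mathbb Z_q$, one of the $2\ell+4$ places in a stage, and a bounded number of further bits. Their number does not depend on $\theta$ or $\mu$.

**Step 3. Faithful messages.** Write $(z_t,z_t')$ for the message in stage $t$ of an attempt, and put $z_0=0$. Call this message *faithful* if $z_t-z_{t-1}\in U$ and $z'_t=z_t$.

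**Claim 1.** *Suppose that the first $t$ messages of an attempt are faithful, and put $u=z_t-z_{t-1}$.*

*a) The verdict in stage $t$ is not reject. If it is continue or accept, the leader's position is $(z_{t-1},u)$.*

*b) In count mode, $t\le T$. The verdict is continue or accept exactly when $u=u'=u_t$, and it is then accept exactly when $t=T$. An attempt accepted in this way has a comparison at every position.*

(Proof of Claim 1) In audit mode the leader enters stage $t$ with $x=z_{t-1}$, which gives a).

In count mode we show by induction that she enters stage $t$ with $y=z_{t-1}-u_t$. This holds for $t=1$. Given it,
$$z_t+u'-y=u+u'+u_t .$$
By (2), this equals some $3u_j$ if and only if $u=u'=u_t=u_j$. In that case her position is $(z_{t-1},u_t)$, and her next value of $y$ is $z_t-u_{t+1}$. This completes the induction and proves a).

Until a restart we thus have $z_t=u_1+\dots+u_t$. The sum $\Sigma=u_1+\dots+u_k$ is odd, so it generates $\mathbb Z_q$. Acceptance requires $t=nk$ with $n\Sigma=0$, which first happens at $t=T$. For $0\le n<q$ and $1\le j\le k$, the position in stage $nk+j$ is
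$$(n\Sigma+u_1+\dots+u_{j-1},\ u_j).$$
These are all the positions. This proves Claim 1.

Now suppose that both players follow the rules with the same key. All messages are faithful, so by Claim 1 there is no rejection and every comparison succeeds. Pauses and attempts end almost surely. Each attempt is accepted with probability $\theta k^{-2T}>0$, independently of earlier attempts. Hence the test is passed almost surely.

**Step 4. The learning strategies.** Apply Lemma 3 to the given pair, with $f$ the identity. Call a player *special* if her payoff function is the one she has in $g^*$. Define $L_i^w$ as follows.

In round 1 a special player takes action 2. Any other player takes action 1 and remembers her representative. If both take action 1, they move to their starting states in $(L_1^f,L_2^f)$ and follow that pair.

Otherwise each remembers only a *final action*. This is action 1 for kinds 1 and $+$, and action 2 for kinds 2 and $-$. They run a test led by player 1 and then a test led by player 2. If both tests are passed, each takes her final action forever.

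If neither player is special, Lemma 3 gives convergence. If some player is special, both tests are passed almost surely. A special player then takes her dominant action 1, and her opponent's final action satisfies (1) against it. This proves i).

The complexity is at most $c+(2N+3)+C_0q\ell$ for an absolute constant $C_0$, and $2N\le2/\varepsilon$. Take the largest $q=2^\ell$ with $C_0q\ell+3\le r$. Then $q=\Omega(r/\log r)$, so for $r\ge r_0$,
$$\log M=qk\log2\ \ge\ r^2e^{-C\sqrt{\log r}} .$$

**Step 5. An arbitrary opponent.** Fix $i$ and $\tau$, and let the game be $g^*$. Player $i$ takes action 2 in round 1, so she begins the tests whatever the opponent does. Let $A_w$ be the event that both tests are passed when she uses $L_i^w$.

Define an auxiliary process in which player $i$ follows the same rules, with one change. In each comparison she copies the action that the opponent takes in that same round. This process does not depend on any key. Each of its comparisons has a position, determined by player $i$'s draws, and a bit, chosen by the opponent.

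Couple the process for each key $w$ with the auxiliary process by using the same random draws. The two agree until the first comparison in which the opponent's bit differs from the value of $w$ at the position. At that point $L_i^w$ enters the failure state. So $A_w$ occurs only if the auxiliary process passes both tests and $w$ agrees with the opponent in all its comparisons.

Let $B$ be the event that, in the auxiliary process, player $i$ receives an unfaithful message while leading in count mode. Only count mode accepts. Outside $B$, Claim 1 therefore shows that passing her test involves a comparison at every position, so at most one $A_w$ occurs. Hence
$$\sum_w\operatorname{Prob}(A_w)\le1+M\operatorname{Prob}(B).\tag{4}$$

**Claim 2.** $\operatorname{Prob}(B)\le\theta q^T/(1-\theta)$.

(Proof of Claim 2) All probabilities refer to the auxiliary process. Let $h$ be a history of actions that ends with the first unfaithful message of some attempt led by $i$. Say that this message is in stage $t$ of the attempt.

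Let $p(h)$ be the probability of the part of $h$ before the attempt, multiplied by the probabilities of the opponent's later actions in $h$ under $\tau$ and of player $i$'s later pause actions in $h$. These factors are the same in both modes. Thus
$$\operatorname{Prob}(h\text{ occurs, with the attempt in count mode})\le\theta\,p(h).$$
By Claim 1, the left side is zero if $t>T$.

In audit mode, player $i$ continues after each of the $t-1$ faithful messages and rejects the last message exactly when her $t$ draws $z^*$ equal $z_1,\dots,z_t$. Count mode never rejects. Thus
$$\operatorname{Prob}(h\text{ occurs and is followed by reject})=(1-\theta)\,q^{-t}p(h).$$
A rejection ends all testing, so these last events are disjoint for distinct $h$. Summing over the histories with $t\le T$ gives $(1-\theta)q^{-T}\sum_hp(h)\le1$. A union bound proves Claim 2.

By (3), (4) and Claim 2, $\sum_w\operatorname{Prob}(A_w)\le1+\eta$.

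**Step 6. Frequencies.** Generate player $i$'s actions in successive pause rounds from an independent sequence in which action 1 has probability $\mu$. Let $S_t$ count the occurrences of action 1 among the first $t$ terms.

By round $t$ she has taken action 1 in at most $S_t$ pause rounds. So at most $S_t$ pauses have ended. Each is followed by at most $2\ell+3$ further rounds of its stage. Outside $A_w$ she therefore takes action 1 at most $(2\ell+4)S_t$ times in the first $t$ rounds.

Almost surely $S_t/t\to\mu$. Outside $A_w$, her upper frequency of action 1 is thus almost surely at most $(2\ell+4)\mu=\lambda$. Together with Step 5, this proves the theorems. ■

### 5.2 Theorem 2

In a bipartite graph, the *density* of a pair $(X',Y')$ is the number of edges between the two sets divided by $|X'||Y'|$. The pair is *$\xi$-regular* if its density is within $\xi$ of that of every $(A,B)$ with $A\subseteq X'$, $B\subseteq Y'$, $|A|\ge\xi|X'|$ and $|B|\ge\xi|Y'|$.

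We use the bipartite form of Szemerédi's regularity lemma ([16]; see [18], Section 2.1). For every $\xi>0$ there is $K$ such that the sides of any bipartite graph with $n$ vertices on each side have partitions $\{X_i\}$ and $\{Y_j\}$, into at most $K$ parts each, for which the sum of $|X_i||Y_j|$ over the pairs that are not $\xi$-regular is at most $\xi n^2$.

Call a sequence of edges $(x_1,y_1),\dots,(x_m,y_m)$ a *triangular matching* if $(x_j,y_{j'})$ is not an edge whenever $j<j'$. Its left ends are then distinct, and so are its right ends. The next lemma is the argument of [13], applied to triangular matchings in place of induced ones.

**Lemma 5** *For every $\beta>0$ and all large $n$, a bipartite graph with $n$ vertices on each side whose edges are covered by $n$ triangular matchings has at most $\beta n^2$ edges.*

**Proof.** (Lemma 5) Apply the regularity lemma with $\xi=\beta/5$. In each matching, set aside the first $\lceil\xi|X_i|\rceil$ edges with left end in $X_i$, for every $i$. Also set aside the last $\lceil\xi|Y_j|\rceil$ edges with right end in $Y_j$, for every $j$. Where there are fewer such edges, set all of them aside. In total at most $2n(\xi n+K)$ edges are set aside.

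Consider any other edge of a matching, joining $X_i$ to $Y_j$. The earlier edges of that matching have at least $\xi|X_i|$ left ends in $X_i$. The later edges have at least $\xi|Y_j|$ right ends in $Y_j$. No edge joins these two sets. So $(X_i,Y_j)$ is irregular or has density at most $\xi$.

Such pairs contain at most $2\xi n^2$ edges. The total is therefore at most $4\xi n^2+2Kn$, which is at most $\beta n^2$ for large $n$. ■

A *transition* of $L_2$ is a triple $(b,\sigma,b')$ with $\phi_2(b,\sigma)(b')>0$.

**Lemma 6** *Fix $\kappa>0$ and let $c$ be sufficiently large. Let $(L_1,L_2)$ be any pair of complexity $c$, and let $Z$ be the set of recurrent vertices of its graph. One can retain at most $\kappa c^2$ transitions of $L_2$, at least one for each $(b,\sigma)$, so that $Z$ is still reachable from every vertex.*

**Proof.** (Lemma 6) Let $d(v)$ be the distance from $v$ to $Z$ in the original graph. For each $v\notin Z$, fix a successor $v^+=(a_v,b_v)$ with $d(v^+)=d(v)-1$. Also fix an action profile $\sigma_v$ that has positive probability at $v$ and can lead to $v^+$. List all vertices in order of nonincreasing $d$.

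Fix $\beta>0$ and put $H=\lceil\sqrt\beta\,c\rceil$. For each $(b,\sigma)$, retain $H$ transitions, or all of them if there are fewer. Let $\Gamma(b,\sigma)$ be the set of their targets.

Now process the vertices $v=(a,b)\notin Z$ in the listed order. If $v$ can reach a later vertex using the transitions retained so far, do nothing. Otherwise *mark* $v$ and retain $(b,\sigma_v,b_v)$.

Once processed, a vertex can reach a later one. So in the end every vertex can reach $Z$. Each marked vertex adds a transition that was not retained before. In particular, $|\Gamma(b,\sigma_v)|=H$ for every marked $v=(a,b)$.

It remains to count the marked vertices. For fixed $(a,\sigma)$, let $V(a,\sigma)$ be the set of marked vertices $v$ with first coordinate $a$ and $\sigma_v=\sigma$.

**Claim 3.** *At most $c/H$ members of $V(a,\sigma)$ have any given value of $d$.*

(Proof of Claim 3) Suppose that two members $v=(a,b)$ and $\tilde v=(a,\tilde b)$ have the same value of $d$, with $v$ listed first. Suppose also that $b'\in\Gamma(b,\sigma)\cap\Gamma(\tilde b,\sigma)$. Take $a'$ in the support of $\phi_1(a,\sigma)$. From the outset, $v'=(a',b')$ is a successor of both $v$ and $\tilde v$.

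Just before $v$ is processed, every earlier vertex can reach a vertex later than itself. So $v'$ can reach $v$ or a vertex later than $v$, where paths of length zero are allowed. The second case is impossible, because $v$ is marked. Hence $v'$ can reach $v$.

After $v$ is marked, $\tilde v$ can therefore reach $v^+$ through $v'$ and $v$. Since $d(v^+)<d(\tilde v)$, the vertex $v^+$ is later than $\tilde v$. So $\tilde v$ is not marked, a contradiction.

The sets $\Gamma(b,\sigma)$ of members with a common value of $d$ are thus disjoint. Each has $H$ elements, which proves Claim 3.

From $V(a,\sigma)$ select one vertex for each value of $d$ that occurs. Write the selected vertices as $v_j=(a,b_j)$, in order of decreasing $d$.

**Claim 4.** *If $j<j'$, then $(b_j,\sigma,b_{v_{j'}})$ is not a transition of $L_2$.*

(Proof of Claim 4) The profile $\sigma$ has positive probability at $v_j$, and $a_{v_{j'}}$ is in the support of $\phi_1(a,\sigma)$. Such a transition would give an arc from $v_j$ to $v_{j'}^+$. Then $d(v_j)\le d(v_{j'})$, a contradiction. This proves Claim 4.

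For fixed $\sigma$, form the bipartite graph on two copies of $\Omega_2$ with an edge $(b,b_v)$ for every selected vertex $v=(a,b)$, over all $a$. Distinct selected vertices give distinct edges. By Claim 4, the edges belonging to one $a$ form a triangular matching. By Lemma 5, for large $c$ there are at most $\beta c^2$ selected vertices for each $\sigma$.

By Claim 3, the number of retained transitions is at most
$$4cH+4\beta c^2\cdot\frac cH\ \le\ 8\sqrt\beta\,c^2+4c .$$
This is at most $\kappa c^2$ for small $\beta$ and large $c$. ■

**Proof.** (Theorem 2) Let $(L_1,L_2)$ be $\varepsilon$-convergent, with both state spaces equal to $\{1,\dots,c\}$. Lemmas 2 and 3 give $1/\varepsilon\le4N\le4c$. Put $K=\lceil4/\varepsilon\rceil\le16c$, and consider the grid $\{0,1/K,\dots,1\}$. We replace $L_2$ by a strategy $\hat L_2$ with a short description.

**Step 1. Transitions and play.** Apply Lemma 6, and let $\hat\phi_2(b,\sigma)$ be uniform on the retained targets. Let $\hat\pi_2(b)$ be a grid point within $1/K$ of $\pi_2(b)$ that has the same support as a mixed action.

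**Step 2. Starting states.** Let $R$ be the range of $s_2$. For $b\in R$, consider the recurrent classes of the original graph that are reachable from $(s_1(g_1),b)$ for some $g_1$. Each has constant play $(x_1,x_2)$.

For an action $\alpha$, let $X(b,\alpha)$ be the set of values $x_1$ on those classes where $x_2$ gives $\alpha$ positive probability. Let $J(b,\alpha)$ be the smallest closed interval with grid endpoints that contains $X(b,\alpha)$. It is empty if $X(b,\alpha)$ is empty.

For a payoff function $g_2$ with advantage function $D_2$, let $\hat s_2(g_2)$ be the least $b\in R$ such that
$$D_2>-2\varepsilon\ \text{ on }J(b,1),\qquad D_2<2\varepsilon\ \text{ on }J(b,2).\tag{5}$$
Such a state exists. Indeed, for $b=s_2(g_2)$ the inequalities hold with $\varepsilon$ in place of $2\varepsilon$ on the sets $X(b,\alpha)$, and hence on their convex hulls. Moving to the grid endpoints changes $D_2$ by at most $2/K\le\varepsilon/2$.

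**Step 3. Convergence.** Fix $(g_1,g_2)$ and put $b=\hat s_2(g_2)$. Choose $g_2'$ with $s_2(g_2')=b$. Every arc of the new graph is an arc of the original graph, and $Z$ remains reachable from every vertex. So the new chain almost surely enters an original recurrent class reachable from $(s_1(g_1),b)$, and stays in it.

The original play $(x_1,x_2)$ on this class is a supported $\varepsilon$-Nash equilibrium of $(g_1,g_2')$. Round equal values of $\pi_2$ in the same way in Step 1. The new play on the class is then a constant $(x_1,\hat x_2)$, where $\hat x_2$ has the support of $x_2$ and lies within $1/K$ of it.

Condition (1) with $2\varepsilon$ holds for player 1 because $D_1$ is 2-Lipschitz. It holds for player 2 with payoff function $g_2$ by (5). Thus $(L_1,\hat L_2)$ is $2\varepsilon$-convergent.

**Step 4. Counting.** The strategy $\hat L_2$ is determined by the retained transitions, by $\hat\pi_2$, by $R$, and by the intervals $J(b,\alpha)$. For $\kappa<1$, there are at most $(4e/\kappa)^{\kappa c^2}$ ways to retain at most $\kappa c^2$ of the $4c^2$ possible transitions. The other data take at most $2^c(K+1)^{5c}=\exp(O(c\log c))$ values.

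Choose $\kappa$ with $\kappa\log(4e/\kappa)<\gamma/2$. For large $c$, at most $\exp(\gamma c^2)$ strategies $\hat L_2$ can arise, and these form the list. Each of them converges with at most one $L_1^m$ in Definition 3, which gives the bound on $M(\varepsilon,c)$. ■

### 5.3 Theorems 3 and 4

**Proof.** (Theorem 3) By Lemma 2 it suffices to show that $c(\varepsilon)=\Theta(N\sqrt{\log N})$.

**Step 1. Lower bound.** We use the rectangle argument of communication complexity (Yao [17]). Take an $\varepsilon$-convergent pair of complexity $c$. Let $(a_n,b_m)$ be the starting vertex in the game $(D^n,-D^m)$. Choose a shortest path from it to a recurrent vertex, and a word $h_{nm}$ of action profiles that produces this path.

By Lemma 3 ii), all recurrent classes reachable from a vertex of this path lie in $F_1^m\times F_2^n$. So the $N^2$ paths have pairwise disjoint vertex sets.

The words are also distinct. Suppose that $h_{nm}=h_{n'm'}$. Combine player 1's states on the first path with player 2's states on the second. Since the players randomize independently, this is a path of positive probability from $(a_n,b_{m'})$ into the closed set $F_1^m\times F_2^{n'}$. But every recurrent class reachable from $(a_n,b_{m'})$ lies in $F_1^{m'}\times F_2^n$. Hence $m=m'$ and $n=n'$.

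Put $t=\lfloor\log_2N\rfloor$. There are fewer than $4^t/3\le N^2/3$ words of length less than $t$. So at least $2N^2/3$ of the paths have at least $t+1$ vertices. Therefore
$$c^2\ge\tfrac23N^2\log_2N .$$

**Step 2. Upper bound.** In round 1 a player takes action 1 if her kind is 1 or 2, and action 2 otherwise. A player of kind 1 or 2 then takes the corresponding action forever. A player of kind $\pm$ who faces such an opponent observes that action in round 2, and afterwards takes her best reply to it.

If both have kind $\pm$, they exchange labels. Put $\ell=\lceil\log_2N\rceil$, $k_1=\lceil\sqrt\ell\,\rceil$ and $k_2=k_1+1$. Player $i$ holds a register of $\ell$ bits, initially encoding her label. She also holds a counter modulo $k_i$, initially $-\ell$. The players repeat the following two rounds.

* Each plays the first bit of her register and deletes it. She appends the opponent's bit and increases her counter by one.
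* Each takes action 1 if her counter is zero, and action 2 otherwise. If both take action 1, the exchange ends.

Since $k_1$ and $k_2$ are coprime and $k_1k_2\ge\ell$, the exchange ends after exactly $\ell$ repetitions. Each register then holds the opponent's label $n$, and its owner plays $p_n$ forever.

In every case the final profile satisfies (1). The transitions are deterministic, and the number of states is $O(N+2^\ell k_2)=O(N\sqrt{\log N})$. ■

**Proof.** (Theorem 4) Sadzik permutes blocks of labels. We instead permute labels within residue classes, as in the permutation codes of Kløve, Lin, Tsai and Tzeng [9].

Take the permutations $f$ of $\{1,\dots,N\}$ that fix $1,2,N-1,N$ and preserve residues modulo 4. By Lemma 2 their number is at least
$$(\lfloor N/4-1\rfloor!)^4\ \ge\ \left(\left\lfloor\tfrac1{6\varepsilon}-2\right\rfloor!\right)^4 .$$
Starting from an $\varepsilon$-convergent pair of complexity $c$, Lemma 3 gives $\varepsilon$-convergent pairs $(L_1^f,L_2^f)$ of the same complexity.

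Suppose that some strategy of player 2 is $2\varepsilon$-convergent with both $L_1^f$ and $L_1^{f'}$, where $f\ne f'$. Choose $m$ such that $n=f^{-1}(m)$ and $n'=f'^{-1}(m)$ differ. Then $3\le n,n'\le N-2$ and $|n-n'|\ge4$.

Let $\zeta_n$ be the zero of $D^n$, which is the midpoint of $I_n$. The intervals have length at least $\varepsilon$. So $\zeta_n$ and $\zeta_{n'}$ lie in $(2\varepsilon,1-2\varepsilon)$ and are at least $4\varepsilon$ apart.

Give player 2 a payoff function with advantage function $1-2y$. Since $D^n$ has slope at least 1, a supported $2\varepsilon$-Nash equilibrium against $D^n$ has no pure coordinate and satisfies
$$|x_1-\tfrac12|<\varepsilon,\qquad|x_2-\zeta_n|<2\varepsilon.\tag{6}$$
The same holds for $n'$.

Compare $L_1^f$ with payoffs $D^n$ and $L_1^{f'}$ with payoffs $D^{n'}$. They start in the same state and have the same transition function. The opponent also starts in the same state in both games. So the two processes can be coupled to agree until player 1 enters a set $F_1^l$ with $f^{-1}(l)\ne f'^{-1}(l)$.

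Suppose that this happens with positive probability. Player 1 then plays $p_{f^{-1}(l)}$ forever in one process and $p_{f'^{-1}(l)}$ forever in the other. At least three whole intervals lie between these points, so they are more than $3\varepsilon$ apart. This contradicts the first part of (6).

Otherwise the processes agree forever. Player 2's limit is then at distance less than $2\varepsilon$ from both $\zeta_n$ and $\zeta_{n'}$, which is impossible. The argument is the same with the players exchanged. ■

### 5.4 Corollary 1 and Remark 1

**Proof.** (Corollary 1) The upper bound is Theorem 2. For the lower bound, note that $c\ge c(\varepsilon)$ implies $1/\varepsilon=O(c/\sqrt{\log c})$. This is immediate if $1/\varepsilon\le\sqrt c$. Otherwise $\log(1/\varepsilon)\ge\frac12\log c$, and it follows from Theorem 3.

Apply Theorem 1 to a pair of complexity $c(\varepsilon)$, with $r=\lceil c/\sqrt{\log c}\,\rceil$. For a large enough $C'$, the resulting pairs have complexity at most $c$, and $r^2e^{-C\sqrt{\log r}}\ge c^2e^{-C'\sqrt{\log c}}$. ■

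**Proof.** (Remark 1) For the upper bound, retain all transitions in the proof of Theorem 2. There are $c^{4c}$ deterministic transition functions, so the list has $\exp(O(c\log c))$ members.

For the lower bound, start from the deterministic pair constructed for Theorem 3. Proceed as in Step 4 of Section 5.1, with the two tests replaced as follows.

A key is now a function $w:\{0,1\}^\ell\to\{0,1\}^\ell$. For $\ell$ rounds both players play $1/2$ and record the string $x$ that tells in which rounds their actions agreed. Both then play the string $w(x)$, and any disagreement during it leads to the failure state. Storing prefixes of $x$ and suffixes of $w(x)$ takes $O(q)$ states, where $q=2^\ell$. All transitions are deterministic, and players with the same key always pass.

In $g^*$, against any opponent, $x$ is uniform and the law of the first $\ell+1$ rounds does not depend on the key. Given $w\ne w'$, take a history of these rounds that has positive probability and has $w(x)\ne w'(x)$. The opponent sees the same play under both keys until the first bit at which the two strings differ. She cannot match both strings there with probability one. So the $q^q$ pairs are incompatible.

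If $c/c(\varepsilon)$ exceeds a large enough constant, the initial pair and round 1 use at most $c/2$ states. We can then take $q=\Omega(c)$, which gives $\exp(\Omega(c\log c))$ pairs. ■
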